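# Worst-case forgetting and critical radii for truncated filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan, López-Yela and Míguez stabilise an optimal filter by truncating its potentials to slowly growing sets, on which the signal mixes. We determine how far their mixing condition can be relaxed. For positive, continuous and bounded transition densities, we give an exact formula for the largest total variation distance between two truncated filters at a given time, over all priors and all potentials. This distance lies between $\prod_t\tanh(\Delta_t/24)$ and Birkhoff's bound $\prod_t\tanh(\Delta_t/4)$, where $\Delta_t$ is the projective diameter of the $t$-th truncated kernel. The constant $24$ is optimal. In particular, a time-homogeneous signal of this class forgets its prior uniformly in the potentials only if it is strongly mixing. For linear Gaussian signals with non-zero drift, truncated to concentric balls, we find the critical radius $c\sqrt{\log t}$ for stability under every sequence of potentials. In a scalar example this threshold is attained almost surely by observations drawn from the model. For a scalar Gaussian random walk whose potentials stay between two positive constants, the critical order rises to $\log t$.

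## 1. Introduction

### 1.1. State space models and truncated filters

A state space model consists of a prior, Markov kernels $\kappa_t$ that move a hidden signal, and potentials $g_t$ that are proportional to the likelihoods of the observations. Its filter is *stable* if the effect of the prior vanishes in total variation as time grows.

Crisan, López-Yela and Míguez [6] construct stable approximations by replacing $g_t$ with $\mathbf 1_{C_t}g_t$, for suitable sets $C_t$. Their construction rests on the following criterion [6, Theorem 3.2]. If $\kappa_t$ has a positive density $k_t$ and

$$\sum_t\varepsilon_t=\infty,\qquad \varepsilon_t:=\frac{\inf_{C_{t-1}\times C_t}k_t}{\sup_{C_{t-1}\times C_t}k_t},\tag{1.1}$$

then the truncated filter is stable, whatever the positive bounded potentials. For Gaussian signal noise, the scheme of [6, Section 4.2] uses balls of radius $o(\sqrt{\log t})$. Larger sets discard less of the filter, so one would like to know whether (1.1) is close to necessary.

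### 1.2. Stability and mixing conditions

Criterion (1.1) is taken from Heine and Crisan [11], and builds on [7, 13]. A related line of work uses Birkhoff's contraction theorem [2], which was applied to filters in [1, 12]. Let $\Delta_t$ be the projective diameter of $k_t$ on $C_{t-1}\times C_t$. The distance between two filters is then at most $\prod_t\tanh(\Delta_t/4)$; this total variation form follows from the results of Cohen and Fausti [5]. Hence $\sum_te^{-\Delta_t/2}=\infty$ is sufficient for stability, as in Hajnal's theorem on products of positive matrices [10]. This condition is weaker than (1.1). Both conditions give forgetting that is *uniform in the potentials*.

Mixing can be dispensed with if one restricts the likelihoods or asks only for stability along almost every observation sequence [4, 8, 15]. These results do not say whether it is needed for uniform forgetting.

Birkhoff's coefficient is exact for a single step. For several steps it is only an upper bound, because the states that are hardest to mix at one step may be reached in a way that erases the past. We know of no earlier exact multi-step formula, nor of a general converse to the conditions above.

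### 1.3. Contributions

We assume throughout that the transition densities are positive, continuous and bounded.

* We compute the worst case over priors and potentials exactly, at every horizon. It is a maximal product of $2\times2$ contraction coefficients along a pair of paths (Theorem 3.3). For compact sets this gives a necessary and sufficient condition for uniform stability.
* We prove a converse that holds for every model (Theorem 4.2):
$$\sum_te^{-\Delta_t/2}=\infty\ \Longrightarrow\ \text{uniform stability}\ \Longrightarrow\ \sum_te^{-\Delta_t/12}=\infty .$$
Neither exponent can be improved. For a homogeneous, untruncated signal, strong mixing is necessary for uniform stability (Corollary 4.3).
* We obtain sharp thresholds for stability in the sense of [6], that is, with one fixed sequence of potentials. They cover random walks with radial noise and linear Gaussian signals, both on concentric balls (Section 5). They also cover a scalar model with its own observations (Section 6) and a scalar Gaussian random walk with potentials of bounded ratio (Section 7).

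The general converse concerns uniform stability. Remark 4.5 shows that this restriction cannot be removed.

### 1.4. Organisation of the paper

Section 2 contains the assumptions and definitions. The exact formula is proved in Section 3 and the converse in Section 4. Sections 5–7 deal with critical radii, and Section 8 concludes. Two longer proofs are in the appendices.

### 1.5. Notation

* $\mathcal P(S)$ is the set of probability measures on $S$, $\delta_x$ is the unit mass at $x$, and $(f,\mu):=\int f\,d\mu$.
* $D_{tv}(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$.
* $B(\ell,r)$ is the closed Euclidean ball with centre $\ell$ and radius $r$, and $\varphi$ is the standard normal density.
* We set $\tanh\infty:=1$ and $e^{-\infty}:=0$.

## 2. State space models and truncated filters

### 2.1. The truncated operators

The state space $\mathcal X\subseteq\mathbb R^d$ is a Borel set with a $\sigma$-finite measure $\lambda$. We put $C_0:=\mathcal X$ and fix non-empty Borel sets $\mathsf c=\{C_t\}_{t\ge1}$. The following assumptions are always in force.

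**Assumption 2.1.** $\kappa_t(dy|x)=k_t(x,y)\lambda(dy)$, where each $k_t$ is positive, continuous and bounded on $\mathcal X\times\mathcal X$.

**Assumption 2.2.** For $t\ge1$, every non-empty relatively open subset of $C_t$ has positive $\lambda$-measure.

Examples are closed balls with Lebesgue measure and finite sets with counting measure. The untruncated case $C_t=\mathcal X$ is allowed.

Let $\mathcal G$ be the set of sequences $g=\{g_t\}_{t\ge1}$ of positive bounded Borel functions. Every such $g_t$ is proportional to a likelihood, for instance that of a binary observation. For $g\in\mathcal G$, the truncated prediction-update operator is

$$\Phi^{\mathsf c}_t(\mu)(dy)\propto\mathbf 1_{C_t}(y)\,g_t(y)\,(k_t(\cdot,y),\mu)\,\lambda(dy),$$

and $\Phi^{\mathsf c}_{T|s}:=\Phi^{\mathsf c}_T\circ\cdots\circ\Phi^{\mathsf c}_{s+1}$.

### 2.2. Notions of stability

**Definition 2.3.** For a given $g$, the truncated filter is *stable* if $D_{tv}(\Phi^{\mathsf c}_{T|0}(\mu),\Phi^{\mathsf c}_{T|0}(\mu'))\to0$ for all $\mu,\mu'\in\mathcal P(\mathcal X)$. It is *weakly stable* if this holds for all mutually absolutely continuous $\mu,\mu'$. The truncation is *uniformly stable* if, for every $s\ge0$,

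$$W_{s,T}:=\sup_{g\in\mathcal G}\ \sup_{\mu,\mu'\in\mathcal P(C_s)}D_{tv}\big(\Phi^{\mathsf c}_{T|s}(\mu),\Phi^{\mathsf c}_{T|s}(\mu')\big)\longrightarrow0\quad\text{as }T\to\infty .$$

The first two notions are those of [6, Section 2.5]. Uniform stability implies stability for every $g\in\mathcal G$. Note also that $W_{0,T}\le W_{1,T}$.

### 2.3. Pair paths

For $u=(x,x')$ and $v=(y,y')$, let

$$B_t(u,v):=\log\frac{k_t(x,y)\,k_t(x',y')}{k_t(x,y')\,k_t(x',y)},\qquad\tau_t(u,v):=\tanh\frac{|B_t(u,v)|}4 .$$

The projective diameter is $\Delta_t:=\sup\{|B_t(u,v)|:u\in C_{t-1}^2,\ v\in C_t^2\}$. Clearly $e^{-\Delta_t/2}\ge\varepsilon_t$. We often use the bounds

$$e^{-z/2}\le1-\tanh(z/4)\le2e^{-z/2},\qquad z\ge0.\tag{2.1}$$

A *pair path* is a sequence $u_t=(x_t,x_t')\in C_t^2$. Along it we abbreviate $B_t=B_t(u_{t-1},u_t)$ and $\tau_t=\tau_t(u_{t-1},u_t)$. We have $B_t=m_t+m_t'$, where

$$m_t:=\log\frac{k_t(x_{t-1},x_t)}{k_t(x_{t-1}',x_t)},\qquad m_t':=\log\frac{k_t(x_{t-1}',x_t')}{k_t(x_{t-1},x_t')} .$$

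The path is *balanced* if $m_t=m_t'$ for all $t$. If $k_t(-x,-y)=k_t(x,y)$, then every path with $x_t'=-x_t$ is balanced.

## 3. The worst case over priors and potentials

### 3.1. Reduction to two points

The first lemma uses the classical representation of a centred law as a mixture of centred two-point laws. Reductions to $2\times2$ matrices also appear in proofs of Birkhoff's theorem [9]. Here we keep track of which two points are used, so that the estimate can be iterated without loss.

**Lemma 3.1.** Let $p,p'$ be positive probability densities on $C$ with respect to $\lambda$, and let $f$ be bounded and measurable. Then

$$\Big|\int_Cf\,(p-p')\,d\lambda\Big|\le M:=\sup_{y,y'\in C}|f(y)-f(y')|\,\tanh\Big(\frac14\Big|\log\frac{p(y)p'(y')}{p(y')p'(y)}\Big|\Big).$$

*Proof.* Put $\rho=\frac12(p+p')\lambda$ and $\theta=(p-p')/(p+p')$, so that $\log(p/p')=2\operatorname{artanh}\theta$. The positive and negative parts of $\theta$ have the same $\rho$-integral $m$, and we may assume $m>0$.

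Let $E=\{(y,y'):\theta(y)>0>\theta(y')\}$. On $E$ write $a=\theta(y)$ and $a'=-\theta(y')$. Then

$$\int_Cf\,(p-p')\,d\lambda=2\int f\theta\,d\rho=\frac1m\iint_E2aa'\,\big(f(y)-f(y')\big)\,\rho(dy)\rho(dy').$$

Since $\operatorname{artanh}$ is convex on $[0,1)$, the hyperbolic tangent in the statement equals, on $E$,

$$\tanh\frac{\operatorname{artanh}a+\operatorname{artanh}a'}2\ \ge\ \frac{a+a'}2\ \ge\ \frac{2aa'}{a+a'} .$$

Hence $2aa'|f(y)-f(y')|\le M(a+a')$. Finally, $\frac1m\iint_E(a+a')\,d\rho\,d\rho=\rho(\theta<0)+\rho(\theta>0)\le1$. ∎

The next lemma shows that potentials can confine the filter to a given pair path. Its proof uses the backward conditional kernels, as in [4].

**Lemma 3.2.** Let $u_0,u_1,\dots$ be a finite or infinite pair path with $B_t\ne0$ for all $t\ge1$, and let $w_0,w_1,\dots\in(0,1)$. Define

$$R_t(y):=\frac{w_{t-1}k_t(x_{t-1},y)}{w_{t-1}k_t(x_{t-1},y)+(1-w_{t-1})k_t(x'_{t-1},y)},\qquad\gamma_t:=|R_t(x_t)-R_t(x_t')| .$$

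For every $\eta>0$ there is $g\in\mathcal G$ such that, at all times $T\ge1$ along the path,

$$D_{tv}\big(\Phi^{\mathsf c}_{T|0}(\delta_{x_0}),\Phi^{\mathsf c}_{T|0}(\delta_{x_0'})\big)\ge2\min\{w_T,1-w_T\}\prod_{t=1}^T\gamma_t-\eta .\tag{3.1}$$

Moreover, for one fixed pair of mutually absolutely continuous priors, the distance is at least one eighth of the right-hand side.

*Proof.* Since $B_t\neq0$, we have $x_t\ne x_t'$ at all times. Let $\pi_t$ be the truncated filter started from $\pi_0=w_0\delta_{x_0}+(1-w_0)\delta_{x_0'}$. Let $\Lambda_t(y,dx)\propto k_t(x,y)\pi_{t-1}(dx)$ be the backward kernel, and define

$$\ell_0=\mathbf 1_{\{x_0\}},\qquad\ell_t(y)=(\ell_{t-1},\Lambda_t(y,\cdot))\in[0,1].$$

By induction, the filter started from a prior proportional to $f\pi_0$ has density proportional to $f(x_0)\ell_t+f(x_0')(1-\ell_t)$ with respect to $\pi_t$.

Choose $\eta_t>0$ with $\sum_t\eta_t\le\eta/6$. Put $N_0=\{x_0\}$ and $N_0'=\{x_0'\}$. For $t\ge1$, let $N_t,N_t'$ be disjoint neighbourhoods in $C_t$ of $x_t,x_t'$, and let $0<\zeta_t\le\eta_t$. With $\xi_t=\kappa_t\pi_{t-1}$, define recursively

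$$g_t=\frac{w_t}{\xi_t(N_t)}\mathbf 1_{N_t}+\frac{1-w_t}{\xi_t(N_t')}\mathbf 1_{N_t'}+\zeta_t .$$

The denominators are positive by Assumptions 2.1 and 2.2. The masses $\pi_t(N_t)$ and $\pi_t(N_t')$ are within $\zeta_t$ of $w_t$ and $1-w_t$.

If the neighbourhoods are small, $k_t$ is nearly constant on each of the four products of a neighbourhood at time $t-1$ with one at time $t$. It is also bounded. We can therefore fix the neighbourhoods and the $\zeta_t$ in advance so that the following holds. For $y\in N_t$, the masses that $\Lambda_t(y,\cdot)$ gives to $N_{t-1}$, to $N_{t-1}'$ and to the rest of the space are within $\eta_t/3$ of $R_t(x_t)$, $1-R_t(x_t)$ and $0$. The same holds for $y\in N_t'$, with $x_t'$ in place of $x_t$. Each neighbourhood has to meet only two smallness requirements, from steps $t$ and $t+1$.

Set $L_0=1$, $L_0'=0$ and

$$L_t=R_t(x_t)L_{t-1}+(1-R_t(x_t))L'_{t-1},\qquad L_t'=R_t(x_t')L_{t-1}+(1-R_t(x_t'))L'_{t-1}.$$

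Then $|L_T-L_T'|=\prod_{t\le T}\gamma_t$. By induction, $\ell_T$ is within $\sum_{t\le T}\eta_t$ of $L_T$ on $N_T$ and of $L_T'$ on $N_T'$. With $p=(\ell_T,\pi_T)$, it follows that

$$V:=(|\ell_T-p|,\pi_T)\ge\min\{w_T,1-w_T\}\prod_{t\le T}\gamma_t-\frac\eta2 .$$

The distance in (3.1) equals $V/(2p(1-p))\ge2V$. For the prior $\pi_0$ and the prior proportional to $(1+\ell_0)\pi_0$, the distance equals $V/(2(1+p))\ge V/4$. ∎

### 3.2. The exact formula

**Theorem 3.3.** For all $0\le s<T$,

$$W_{s,T}=\sup_{u_s,\dots,u_T}\ \prod_{t=s+1}^T\tau_t(u_{t-1},u_t),$$

where the supremum is over pair paths.

*Proof.* Fix $g$ and a Borel set $A$. As in [7], define $h_T=1$ and

$$h_{t-1}(x)=\int_{C_t}k_t(x,y)g_t(y)h_t(y)\lambda(dy),\qquad P_t(x,dy)=\frac{\mathbf 1_{C_t}(y)k_t(x,y)g_t(y)h_t(y)}{h_{t-1}(x)}\lambda(dy).$$

Let $f_T=\mathbf 1_A$ and $f_{t-1}=P_tf_t$. The factors $g_t$, $h_t$ and $h_{t-1}$ cancel in cross ratios, so Lemma 3.1 gives

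$$|f_{t-1}(x)-f_{t-1}(x')|\le\sup_{(y,y')\in C_t^2}\tau_t\big((x,x'),(y,y')\big)\,|f_t(y)-f_t(y')| .$$

By iteration, the oscillation of $f_s$ on $C_s$ is at most the supremum in the statement. Since $\Phi^{\mathsf c}_{T|s}(\mu)(A)=(h_sf_s,\mu)/(h_s,\mu)$ is an average of $f_s$ over $C_s$, the upper bound follows.

For the lower bound, take a pair path with non-zero product and apply Lemma 3.2 from time $s$. For $s<t\le T$, choose $w_{t-1}$ by

$$\log\frac{w_{t-1}}{1-w_{t-1}}=\frac{m_t'-m_t}2 .\tag{3.2}$$

Then $R_t(x_t)=1/(1+e^{-B_t/2})$ and $R_t(x_t')=1/(1+e^{B_t/2})$, so $\gamma_t=\tau_t$. Take $w_T=\frac12$ and let $\eta\to0$. ∎

**Corollary 3.4.** Suppose that $C_t$ is compact for $t\ge1$. The truncation is uniformly stable if and only if $\sum_te^{-|B_t|/2}=\infty$ along every infinite pair path.

*Proof.* If the series converges along some path, then (2.1) gives $\prod_{t>s}\tau_t>0$ for large $s$, so $W_{s,T}\not\to0$. Otherwise, fix $s\ge1$. The functions $\prod_{t=s+1}^T\tau_t$ are continuous on the compact space $\prod_{t\ge s}C_t^2$ and decrease pointwise to $0$. By Dini's theorem they converge uniformly. ∎

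**Corollary 3.5.** Suppose that an infinite balanced pair path has $B_t\neq0$ for all $t\ge1$ and $\sum_te^{-|B_t|/2}<\infty$. Then there is $g\in\mathcal G$ for which the truncated filter is not weakly stable.

*Proof.* For a balanced path, (3.2) gives $w_t=\frac12$ at all times. Apply Lemma 3.2 with $\eta<\prod_{t\ge1}\tau_t$. ∎

*Remark 3.6.* On $N$ states, Theorem 3.3 computes $W_{0,T}$ by dynamic programming in $O(TN^4)$ operations. For a homogeneous, untruncated chain, $\lim_TW_{0,T}^{1/T}$ is the largest geometric mean of $\tau$ along a cycle of pairs.

## 4. A converse to the mixing condition

### 4.1. A lower bound for every model

The pairs that realise $\Delta_t$ and $\Delta_{t+1}$ need not fit together into a path. Nevertheless, a single path retains almost one sixth of every diameter.

**Lemma 4.1.** Let $0<\theta_t<\Delta_t/6$ for $s<t\le T$. There is a pair path $u_s,\dots,u_T$ with $|B_t|\ge\theta_t$ for all these $t$.

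*Proof.* Let $\mathcal E_s=C_s^2$ and

$$\mathcal E_t=\{v\in C_t^2:\ |B_t(u,v)|\ge\theta_t\text{ for some }u\in\mathcal E_{t-1}\}.$$

Each $\mathcal E_t$ is symmetric, and we view it as the edge set of a graph on $C_t$. We claim that it is non-empty and that any two points are joined by a walk of at most three edges. This is clear for $t=s$. Assume it at time $t-1$.

Choose $u^*\in C_{t-1}^2$ and $v^*=(y_1,y_2)\in C_t^2$ with $|B_t(u^*,v^*)|\ge6\theta_t$. Join the two points of $u^*$ by at most three edges. The function $B_t(\cdot,v^*)$ is additive along this walk, so one of its edges $u=(x,x')$ has $|B_t(u,v^*)|\ge2\theta_t$.

Let $F(y)=\log(k_t(x,y)/k_t(x',y))$, so that $B_t(u,(y,y'))=F(y)-F(y')$. Then $|F(y_1)-F(y_2)|\ge2\theta_t$, and $(y_1,y_2)\in\mathcal E_t$. Every $y\in C_t$ has $|F(y)-F(y_i)|\ge\theta_t$ for some $i$, and is therefore adjacent to $y_1$ or $y_2$. This proves the claim.

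The required path is found by tracing back from any element of $\mathcal E_T$. ∎

**Theorem 4.2.** For all $0\le s<T$,

$$\prod_{t=s+1}^T\tanh\frac{\Delta_t}{24}\ \le\ W_{s,T}\ \le\ \prod_{t=s+1}^T\tanh\frac{\Delta_t}4 .\tag{4.1}$$

Consequently, $\sum_te^{-\Delta_t/2}=\infty$ is sufficient for uniform stability, and $\sum_te^{-\Delta_t/12}=\infty$ is necessary.

*Proof.* The upper bound, which is Birkhoff's, is immediate from Theorem 3.3. The lower bound is trivial if some $\Delta_t$ vanishes. Otherwise, combine Theorem 3.3 with Lemma 4.1 and let $\theta_t\uparrow\Delta_t/6$. The last statement follows from (2.1). ∎

**Corollary 4.3.** Let $\kappa_t=\kappa$ and $C_t=\mathcal X$ for all $t$. Exactly one of the following holds.

(i) There are $\epsilon>0$ and $\nu\in\mathcal P(\mathcal X)$ with $\epsilon\nu\le\kappa(\cdot|x)\le\epsilon^{-1}\nu$ for all $x$, and $W_{0,T}$ decays geometrically.

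(ii) $W_{0,T}=1$ for every $T\ge1$.

*Proof.* If the common diameter $\Delta$ is infinite, (4.1) gives (ii). If it is finite, (4.1) gives geometric decay. In that case fix $x_0$. The function $\log(k(x,\cdot)/k(x_0,\cdot))$ has oscillation at most $\Delta$. It cannot be strictly of one sign, because both functions are probability densities. Hence (i) holds with $\nu=\kappa(\cdot|x_0)$ and $\epsilon=e^{-\Delta}$. ∎

### 4.2. Optimality of the constants

**Proposition 4.4.** There are models on finite state spaces with the following properties.

(i) For any given $p\in(0,\frac12)$: $\sum_te^{-p\Delta_t}=\infty$, but the filter is not weakly stable for some $g$.

(ii) The truncation is uniformly stable, but $\sum_te^{-p\Delta_t}<\infty$ for every $p>\frac1{12}$.

In particular, neither constant in (4.1) can be improved.

*Proof.* For (i), take symmetric two-state kernels with $\Delta_t=p^{-1}\log(t+1)$. The constant pair path is balanced, and Corollary 3.5 applies.

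For (ii), let the sets $C_t\subset\mathbb R^2$ have period four, with

$$C_1=\{(0,0),(0,1),(1,\tfrac12)\},\qquad C_2=\{(0,\tfrac13),(\tfrac13,1),(\tfrac23,0),(1,\tfrac23)\},$$

$$C_3=\{(0,0),(\tfrac12,1),(1,0)\},\qquad C_4=\{(0,0),(1,1)\}.$$

Let $\mathcal X$ be their union, with counting measure. Take $k_t(x,y)\propto\exp(M_t\,x^{(2)}y^{(1)})$, normalised in $y$, with $M_t=12\log(t+1)$.

Along a pair path, let $p_t$ and $q_t$ be the absolute differences of the first and second coordinates of $x_t$ and $x_t'$. Then $|B_t|=M_tq_{t-1}p_t$. Both coordinates have oscillation $1$ on every $C_t$, so $\Delta_t=M_t$.

Suppose that $q_{t-1}p_t>\frac16$ for $t=1,2,3,4$. Inspection of the sets gives

$$p_1>0\ \Rightarrow\ q_1=\tfrac12\ \Rightarrow\ p_2>\tfrac13\ \Rightarrow\ q_2=\tfrac13\ \Rightarrow\ p_3>\tfrac12\ \Rightarrow\ q_3=0,$$

which contradicts $q_3p_4>\frac16$. The same argument applies to every period. So each period contains a time with $|B_t|\le2\log(t+1)$, and then $\tau_t\le1-1/(t+1)$. By Theorem 3.3, $W_{s,T}\to0$ for every $s$. ∎

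*Remark 4.5.* Stability for each fixed $g$ implies no condition of the form $\sum_te^{-p\Delta_t}=\infty$. On two states, let the rows of $k_t$ be $(1-\epsilon_t,\epsilon_t)$ and $(\frac12,\frac12)$, with $\epsilon_t=2^{-t-1}$. Then $\Delta_t$ grows linearly.

Let $o_t\le o_t'$ be the odds of the second state under two filters, for $t\ge1$, and let $H_t=\log(o_t'/o_t)$. One step maps $o$ to a multiple of $(\epsilon_{t+1}+o/2)/(1-\epsilon_{t+1}+o/2)$, with the same factor for both filters. Hence

$$0\le H_{t+1}\le H_t-\log\frac{2+o_t'}{2+o_t}.$$

It follows that $(o_t'-o_t)/(2+o_t)\to0$. The total variation distance is at most twice this quantity, so the filter is stable for every $g$.

## 5. Critical truncation radii

In this section and the next two, $\lambda$ is Lebesgue measure and the signal noise is i.i.d.

### 5.1. Random walks with radial noise

For random walks, the criterion used in [6] cannot be weakened at all.

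**Theorem 5.1.** Let $k_t(x,y)=f(|y-x|)$, with $f$ positive, continuous and strictly decreasing. Let $C_t=B(0,r_t)$, where the sequence $\{r_t\}_{t\ge0}$ is positive and has bounded increments. The following are equivalent:

(i) $\sum_tf(r_{t-1}+r_t)=\infty$;

(ii) the truncation is uniformly stable;

(iii) the truncated filter is weakly stable for every $g\in\mathcal G$.

*Proof.* For $t\ge2$ we have $e^{-\Delta_t/2}\ge\varepsilon_t\ge f(r_{t-1}+r_t)/f(0)$. So (i) implies (ii), which implies (iii).

Fix a unit vector $e$. The path $x_t=-x_t'=r_te$ is balanced, and

$$e^{-B_t/2}=\frac{f(r_{t-1}+r_t)}{f(|r_t-r_{t-1}|)}<1 .$$

The denominator is bounded away from zero. If (i) fails, Corollary 3.5 shows that (iii) fails. ∎

### 5.2. Linear Gaussian signals

Let $X_t=AX_{t-1}+U_t$ in $\mathbb R^d$, with $U_t$ standard normal. Then

$$B_t\big((x,x'),(y,y')\big)=\langle A(x-x'),\,y-y'\rangle .\tag{5.1}$$

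Define

$$\beta(A):=\sup\Big\{\inf_{t\ge1}|\langle Ae_{t-1},e_t\rangle|\ :\ e_0,e_1,\dots\in B(0,1)\Big\}.$$

If $A\ne0$ then $\beta(A)>0$: use a constant sequence or, if $A$ is antisymmetric, a sequence of period two.

**Theorem 5.2.** Let $C_t=B(\ell_t,r_t)$ with $r_t=c\sqrt{\log(t+2)}$ and $c>0$.

(i) If $2c^2\beta(A)<1$, the truncation is uniformly stable for every choice of centres $\ell_t$.

(ii) If $2c^2\beta(A)>1$ and $\ell_t=0$, the truncated filter is not weakly stable for some $g\in\mathcal G$.

*Proof.* (i) Choose $\beta'>\beta(A)$ with $2c^2\beta'<1$. By compactness there is $n$ such that any $e_0,\dots,e_n\in B(0,1)$ satisfy $|\langle Ae_{j-1},e_j\rangle|<\beta'$ for some $j$.

Along a pair path write $x_t-x_t'=2r_te_t$ for $t\ge1$. By (5.1), any $n$ consecutive times $t\ge2$ include one with $|B_t|\le4c^2\beta'\log(t+2)$. At that time $e^{-|B_t|/2}\ge(t+2)^{-2c^2\beta'}$. Corollary 3.4 applies.

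(ii) Choose $\beta'$ with $2c^2\beta'>1$, and $e_t\in B(0,1)$ with $|\langle Ae_{t-1},e_t\rangle|\ge\beta'$ for all $t$. The path $x_t=-x_t'=r_te_t$ is balanced and has $e^{-|B_t|/2}\le(t+1)^{-2c^2\beta'}$. Corollary 3.5 applies. ∎

*Remark 5.3.* Birkhoff's bound covers only $2c^2\|A\|\le1$, and $\beta(A)$ can be smaller than $\|A\|$. If $A$ has non-negative entries, then $\beta(A)$ is the largest eigenvalue $\bar\lambda$ of $(A+A^\top)/2$.

Indeed, a constant sequence gives $\beta(A)\ge\bar\lambda$. Conversely, put $v_i=(\sum_{t=0}^ne_{t,i}^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\sum_{t=1}^n|\langle Ae_{t-1},e_t\rangle|\le\langle Av,v\rangle\le(n+1)\bar\lambda$. Divide by $n$ and let $n\to\infty$. For example, $A=\begin{pmatrix}0&1\\0&0\end{pmatrix}$ has $\beta(A)=\frac12$ and $\|A\|=1$.

## 6. Example: the threshold under true observations

The potentials of Lemma 3.2 are adversarial, but the same threshold can arise from data generated by a homogeneous model. We use the sensor of [6, Section 5] with a linear signal:

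$$X_t=aX_{t-1}+U_t,\qquad Y_t=|X_t|+V_t,\qquad a>1 .$$

Here $X_0$ is arbitrary, the $U_t,V_t$ are standard normal, and all these variables are independent. The potentials are $g_t(x)=\varphi(Y_t-|x|)$.

**Proposition 6.1.** Let $C_t=[-r_t,r_t]$, where $r_t$ is positive, non-decreasing and $O(t)$.

(i) If $\sum_te^{-2ar_{t-1}r_t}=\infty$, the truncated filter is stable for every observation sequence.

(ii) Otherwise, it is almost surely not weakly stable. The two priors that witness this do not depend on the observations.

*Proof.* By (5.1), $\Delta_t=4ar_{t-1}r_t$ for $t\ge2$, so (i) follows from Theorem 4.2. For (ii), see Appendix A. ∎

Thus, for radii proportional to $\sqrt{\log t}$, the critical constant is $(2a)^{-1/2}$, as in Theorem 5.2.

## 7. Potentials of bounded ratio

The potentials used so far may have arbitrarily large ratios $\sup g_t/\inf g_t$. When these ratios are bounded, larger sets are admissible.

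**Theorem 7.1.** Let $X_t=X_{t-1}+U_t$ in $\mathbb R$, with $U_t$ standard normal. Let $b,c>0$ and $t_0\ge1$, and let $C_t$ be a closed interval of length $D_t=c\log(t+t_0)$. Consider potentials with $1\le g_t\le e^b$.

(i) If $c\sqrt{2b}<1$, the truncated filter is stable for all such potentials and all positions of the intervals.

(ii) If $c\sqrt{2b}>1$, the intervals are centred at $0$ and $t_0$ is large enough, it is unstable for some such potentials.

*Proof.* See Appendix B. ∎

## 8. Conclusions

For positive, continuous and bounded transition densities, the worst case over potentials is attained on pairs of paths. As a result, Birkhoff's bound overstates each projective diameter by a factor of at most six, and this factor is optimal. For Gaussian signals, the order $\sqrt{\log t}$ of the radii in [6] cannot be raised without restricting the potentials. For the scalar Gaussian random walk, bounding their ratio raises it to exactly $\log t$.

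We have not treated kernels with zeros. Nor have we found an exact criterion, for arbitrary kernels, for stability under each fixed sequence of potentials.

## Appendix A. Proof of Proposition 6.1(ii)

The sequence $a^{-t}X_t$ converges almost surely to a variable with a density, and $V_t=o(t)$ almost surely. So, almost surely, $Y_t$ is eventually bounded below by a positive multiple of $a^t$. Fix such a sequence $y_t$.

Consider the truncated posterior law of the path on $[0,T]$, started from $x_0=1$. Write $x_t=\sigma_t\rho_t$ with $\sigma_t=\pm1$ and $\rho_t=|x_t|$. The signs enter its density only through the factors $\exp(a\rho_{t-1}\rho_t\sigma_{t-1}\sigma_t)$. Given $\rho$, the products $\sigma_{t-1}\sigma_t$ are therefore independent, and

$$\mathbb E[\sigma_T]=\mathbb E\prod_{t=1}^T\tanh(a\rho_{t-1}\rho_t).\tag{A.1}$$

The density of $(\rho_1,\dots,\rho_T)$ on $\prod_t[0,r_t]$ is proportional to

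$$\prod_{t=1}^T\cosh(a\rho_{t-1}\rho_t)\exp\Big\{-\tfrac12\big(\rho_t^2+a^2\rho_{t-1}^2+(y_t-\rho_t)^2\big)\Big\}.$$

Its logarithmic derivative in $\rho_t$ is at least $z_t:=y_t-(2+a^2)r_t$. Conditioning on the other coordinates gives two bounds that do not depend on $T$:

* if $z_t>0$, then $\mathbb P(\rho_t<r_t-t^{-2})\le e^{-z_t/t^2}$;
* in any case, the density of $\rho_t$ on $[0,r_t/2]$ is at most $2e^{|z_t|r_t}/r_t$.

Since $z_t$ grows exponentially, we can choose $S$ such that $z_t>0$ and $r_t>t^{-2}$ for $t>S$, and $\sum_{t>S}e^{-z_t/t^2}\le\frac14$. Next choose $\epsilon\in(0,1)$ so small that the second bound gives $\sum_{1\le t\le S}\mathbb P(\rho_t<\epsilon)\le\frac14$.

Put $\bar\rho_t=\epsilon$ for $t\le S$ and $\bar\rho_t=r_t-t^{-2}$ for $t>S$. With probability at least $\frac12$, we have $\rho_t\ge\bar\rho_t$ for all $t\le T$. Since $r_t=O(t)$, also $\bar\rho_{t-1}\bar\rho_t\ge r_{t-1}r_t-O(1)$. The series in the statement converges, so (2.1) and (A.1) give

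$$\inf_T\mathbb E[\sigma_T]\ge\tfrac12\prod_{t\ge1}\tanh(a\bar\rho_{t-1}\bar\rho_t)>0 .$$

By symmetry, the filters started from $\delta_1$ and $\delta_{-1}$ are at distance at least $\mathbb E[\sigma_T]$, and their normalising constants are equal. Hence the filters started from $\frac34\delta_1+\frac14\delta_{-1}$ and $\frac14\delta_1+\frac34\delta_{-1}$ are at distance at least $\frac12\mathbb E[\sigma_T]$. ∎

## Appendix B. Proof of Theorem 7.1

**Part (i).** We use two published facts. Marginals of log-concave functions are log-concave [14]. If $Z$ has density $e^{-V}$ on an interval and $V''\ge\alpha>0$, then $\operatorname{Var}f(Z)\le\alpha^{-1}\mathbb E[f'(Z)^2]$ for smooth $f$ [3].

Fix $s\ge1$. Let $q_n(x,y)$ be the $n$-step density of the walk from time $s$, killed if it leaves $C_{s+1},\dots,C_{s+n-1}$. We claim that

$$|\partial_x\partial_y\log q_n|\le1/n .\tag{B.1}$$

This is clear for $n=1$. The function $q_n(x,z)$ is the $N(x,n)$ density at $z$, multiplied by the probability that the Gaussian bridge from $x$ to $z$ stays in the intervals. By the first fact, this probability is log-concave in $z$.

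Let $Z$ have density proportional to $q_n(x,z)\varphi(y-z)$ on $C_{s+n}$. The second fact applies with $\alpha=1+1/n$. Differentiation gives

$$\partial_x\partial_y\log q_{n+1}(x,y)=\operatorname{Cov}\big(Z,\partial_x\log q_n(x,Z)\big).$$

By the Cauchy–Schwarz inequality and the induction hypothesis, this is at most $\alpha^{-1}/n=1/(n+1)$ in absolute value. This proves (B.1).

Inserting the intermediate potentials multiplies $q_n$ by a factor between $1$ and $e^{b(n-1)}$. Suppose that the intervals of the block have length at most $D$, and take $n=\lceil D/\sqrt{2b}\rceil$. The resulting kernel has projective diameter at most

$$D^2/n+2b(n-1)\le2\sqrt{2b}\,D .$$

Apply Lemma 3.1 to $P_{s+1}\cdots P_{s+n}$ in the proof of Theorem 3.3. Each such block multiplies the oscillation of $f_t$ by at most $1-e^{-\sqrt{2b}D}$, and no step increases it.

Between times $2^j$ and $2^{j+1}$ we may take $D=cj\log2+O(1)$. This gives a number of disjoint blocks of order $2^j/j$. Since $\sum_jj^{-1}2^{j(1-c\sqrt{2b})}=\infty$, the filter is stable.

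**Part (ii).** We use a Peierls-type comparison of path weights. Choose $0<b_2<b_1<b$ with $c\sqrt{2b_2}>1$, and put $r_t=D_t/2$. For a half-width $\omega$ to be fixed, define the wells $I_t=[r_t-2\omega,r_t]$ and $-I_t$, for $t\ge0$. Let $g_t=e^b$ on the two wells and $g_t=1$ elsewhere.

*Paths that stay in a well.* The kernel $\varphi(y-x)$ on $[-\omega,\omega]$ has a top eigenvalue $\lambda_\omega$ with a positive continuous eigenfunction. Its $n$-th iterate is therefore at least $\gamma\lambda_\omega^n$, for some $\gamma=\gamma(\omega)>0$. The Rayleigh quotient of a constant function shows that $\lambda_\omega\to1$ as $\omega\to\infty$. Fix $\omega$ with $e^b\lambda_\omega>e^{b_1}$.

The wells move by at most $\epsilon=c/(2t_0)$ per step. In the moving frame, this lowers each transition density inside a well by a factor no smaller than $e^{-2\omega\epsilon-\epsilon^2/2}$. Hence, for large $t_0$, the paths from $x\in I_s$ to $y\in I_{s+n}$ that stay in the positive well have weighted density at least $\gamma e^{b_1n}$, potentials included.

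*Paths that change sign.* Consider the truncated posterior on $[0,T]$, started from $r_0\in I_0$. Let $E_{s,n}$ be the event that the path is in $I_s$ at time $s$ and next visits a well at time $s+n$, in $-I_{s+n}$. Such an excursion has weighted density at most $e^b\exp\{-(D_s-4\omega)^2/2n\}$.

The backward weight $h_{s+n}$ is even. So we may compare an excursion from $x$ to $-y$ with the paths from $x$ to $y$ that stay in the well. This gives

$$\mathbb P(E_{s,n})\le e^b\gamma^{-1}\exp\Big\{-b_1n-\frac{(D_s-4\omega)^2}{2n}\Big\}.$$

Use $b_2n+z^2/2n\ge z\sqrt{2b_2}$ and sum over $n$ and $s$. The probability of ever visiting a negative well is at most $K\sum_{s\ge0}(s+t_0)^{-c\sqrt{2b_2}}$, with $K$ independent of $T$ and $t_0$.

If the path never visits a negative well but $X_T<0$, then its last visit to a well is to some $I_s$ with $s<T$. Put $n=T-s$. The same comparison, with a Gaussian tail bound, shows that this has probability at most

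$$(2\omega\gamma)^{-1}\exp\Big\{-b_1n-\frac{(r_0-2\omega)^2}{2n}\Big\}.$$

The sum of these bounds over $n$ is at most $K'e^{-\sqrt{2b_2}\,r_0}$, with $K'$ independent of $T$ and $t_0$.

For large $t_0$ we conclude that $\mathbb P(X_T<0)\le\frac14$ for every $T$. By symmetry, the filters started from $\delta_{r_0}$ and $\delta_{-r_0}$ remain at distance at least $\frac12$. ∎

## References

[1] R. Atar and O. Zeitouni, Exponential stability for nonlinear filtering, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).

[2] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957).

[3] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).

[4] P. Chigansky and R. Liptser, Stability of nonlinear filters in nonmixing case, *Ann. Appl. Probab.* 14 (2004).

[5] S. N. Cohen and E. Fausti, Hyperbolic contractivity and the Hilbert metric on probability measures, arXiv:2309.02413.

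[6] D. Crisan, A. López-Yela and J. Míguez, Stable approximation schemes for optimal filters, arXiv:1809.00301.

[7] P. Del Moral and A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001).

[8] R. Douc, G. Fort, E. Moulines and P. Priouret, Forgetting the initial distribution for hidden Markov models, *Stochastic Process. Appl.* 119 (2009).

[9] S. P. Eveson and R. D. Nussbaum, An elementary proof of the Birkhoff–Hopf theorem, *Math. Proc. Cambridge Philos. Soc.* 117 (1995).

[10] J. Hajnal, On products of non-negative matrices, *Math. Proc. Cambridge Philos. Soc.* 79 (1976).

[11] K. Heine and D. Crisan, Uniform approximations of discrete-time filters, *Adv. in Appl. Probab.* 40 (2008).

[12] F. Le Gland and N. Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, *Ann. Appl. Probab.* 14 (2004).

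[13] N. Oudjane and S. Rubenthaler, Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals, *Stoch. Anal. Appl.* 23 (2005).

[14] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).

[15] R. van Handel, The stability of conditional Markov processes and Markov chains in random environments, *Ann. Probab.* 37 (2009).
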